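\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Blind Matching by Bisection: Pairwise Stability in Time Polynomial in the Market Size and Logarithmic in the Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-sided matching problems given by monotone, bounded agreement functions. Hamza and Shamma proved that their blind matching algorithm (BLMA) reaches an $\epsilon$-pairwise stable solution with probability one, but gave no rate. We propose a different blind algorithm for the same problems and the same uniformly random meetings. With $n$ agents and utilities bounded by $\gamma$, it settles permanently on an $\epsilon$-pairwise stable solution after $O(n^6\log(n\lceil\gamma/\epsilon\rceil))$ meetings in expectation. A meeting reveals one bit, namely whether two privately chosen bids are agreeable, and under this restriction the logarithmic dependence on $\epsilon$ is optimal. Unlike in the BLMA, agents know the size of the market and remember their own past meetings. The result extends, with a polynomial bound, to many-to-many markets with quotas. It also tolerates randomized negotiation, given a known lower bound on the probability of success. In one-to-one markets where utility can be exchanged at bounded rates, every agent on a designated side obtains its best stable payoff up to a loss that vanishes with $\epsilon$.
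\end{abstract}

\section{Introduction}

In the assignment game of Shapley and Shubik \cite{shsh}, two agents who match divide a fixed surplus. In its generalization by Demange and Gale \cite{dg}, each pair has its own nonlinear frontier of feasible utilities. In both models one looks for a pairwise stable outcome, at which no two agents can do better together.

Hamza and Shamma \cite{blma} asked whether such an outcome can be found by agents who know nothing about each other's utilities. They described a pair by an \emph{agreement function}, which reports whether two utility demands can be met at once. The function is only required to be monotone and bounded. In their blind matching algorithm (BLMA), pairs meet at random. A pair that can improve by $\epsilon$ may match, and a single agent whose meeting fails lowers its aspiration by a fixed $\delta<\epsilon$. Their main theorem says that this process reaches an $\epsilon$-pairwise stable solution with probability one.

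That theorem leaves the convergence time open, and there are two separate difficulties. First, the proof waits for one particular long sequence of meetings, so it yields no polynomial bound in the number of agents $n$. Second, crossing a utility range $\gamma$ in steps of size $\epsilon$ takes $\gamma/\epsilon$ steps, which is exponential in the number of digits of precision. Each agent would like to use binary search instead. However, the answers it receives depend on the other agents, who are searching at the same time.

We show that simultaneous private searches do succeed. In our blind bisection matching algorithm (BBMA), each agent keeps a probability density over its possible thresholds and bids according to the median. It moves a little mass upward after a success, and as a rule a little downward after a failure. Two agents match when most of their meetings have succeeded. For arbitrary agreement functions, the matching and the payoffs become constant and $\epsilon$-pairwise stable after
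\[
O\big(n^6\log(n\lceil\gamma/\epsilon\rceil)\big)
\]
meetings in expectation (Theorem~\ref{thm:main}). The theorem also covers many-to-many markets with quotas, at the cost of at most one more factor of $n$. To our knowledge, this is the first bound polynomial in $n$ and $\log(1/\epsilon)$ for blind dynamics with general agreement functions. No algorithm that evaluates one agreement function per meeting has a better dependence on $\epsilon$ (Proposition~\ref{prop:lower}).

The BBMA asks more of its agents than the BLMA does. They must know the number of agents and the total quota, recognize their potential partners, and remember their own meetings. They also keep testing bids after the outcome has settled. They need no information about other agents' utilities, bids or matches, no common clock, and no knowledge of $\gamma$.

We then return to two matters raised by the cognitive radio application in \cite{blma}. The guarantee survives when negotiation finds an existing agreement only with probability at least a known $\eta$, at the cost of $O(\eta^{-1}\log n)$ attempts per meeting. Moreover, in one-to-one markets with bounded rates of utility exchange, the BBMA provably favors the primary users.

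Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} contains the model, the algorithm, and the main theorem with its proof. Section~\ref{sec:app} treats the application, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} concludes.

\section{Related Literature}
\label{sec:lit}

\subsection{Related Work on Matching Dynamics}

The closest work is \cite{blma}, whose model and solution concept we adopt. It builds on the aspiration dynamics of Nax and Pradelski \cite{np}. It was later extended to many-to-one markets by Hamza and Shamma \cite{m2o}, and to $B$-matchings with transferable utility by Hamed and Shamma \cite{hamed}, whose distributed dynamics converge with probability one.

Rates are known in more special markets. Pradelski \cite{prad} proves polynomial convergence in the linear assignment game, using a market-wide random signal that determines which side is more reluctant to concede. Assadi, Khanna, Li and Vohra \cite{assadi} analyze a double auction for identical goods, which takes at most $n^3/\epsilon$ steps when all pairs can trade. Leshno and Pradelski \cite{lp} show that memoryless dynamics can take exponential time, and that reservation values give polynomial time in homogeneous markets. For ordinal preferences, Ackermann et al.\ \cite{ack} prove exponential lower bounds for random better and best responses.

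With transferable utility, logarithmic dependence on the precision is achieved by the auction algorithm with $\epsilon$-scaling \cite{bert}, which uses posted prices and coordinated phases. Nonlinear utilities are harder for auctions. Alaei, Jain and Malekian \cite{alaei} give a market in which demand changes infinitely often along the ascending price path.

\subsection{Related Work on Bisection and Fixed Points}

Our update is a form of the probabilistic bisection of Horstein \cite{horstein} and of Burnashev and Zigangirov \cite{bz}. Paes Leme, Podimata and Schneider \cite{pps} use similar density updates against corrupted answers. The first step of our Claim~\ref{claim:regret} is the usual multiplicative weights estimate \cite{ahk}.

We describe stability by market-clearing thresholds, as do Azevedo and Leshno \cite{al}. We perturb the quotas so that the solution is carried by a tree. This is the classical remedy for degeneracy in transportation problems \cite{dantzig}, and nondegeneracy plays a similar role for stable allocations \cite{bb}.

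The monotonicity behind our Claim~\ref{claim:drift} is that of nonexpansive maps in the $\ell_1$ norm. Approximate fixed points of such maps can be found with polynomially many queries \cite{hlsw}, and recent preprints give polynomial-time algorithms \cite{l1a,l1b}. The algorithm of \cite{l1a} also uses coordinatewise signs and weighted quantiles. In view of these results, we claim no novelty for centralized computation. There, one solver chooses all coordinates of a query and sees the entire reply. Here, each coordinate is controlled by a different agent, who sees single bits at random times. What makes this possible is that the perturbed market gives the monotonicity a margin of order $1/n$, independent of $\epsilon$ and of the agreement functions.

\section{Context-free Blind Bisection Algorithm}
\label{sec:main}

\subsection{Setup}

The two sides of the market are disjoint nonempty sets $\cK$ and $\cL$, of sizes $K$ and $L$. We write $k$ for a member of $\cK$, $\ell$ for a member of $\cL$, and $i,j$ for agents on either side. Agent $j$ has $d_j$ potential partners, so $d_k=L$ and $d_\ell=K$. It has a \emph{quota} $q_j\in\{1,\dots,d_j\}$. The market is \emph{one-to-one} if all quotas equal one. Put
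\[
n=K+L,\qquad m=KL,\qquad Q=\sum_j q_j,
\]
and write $[x]^+=\max(x,0)$.

\begin{definition}[\cite{blma}]
\textit{An \textbf{agreement function} with bound $\gamma>0$ is a map $\cA:\mathbb{R}_+^2\to\{0,1\}$ that is nonincreasing in each argument and vanishes when either argument is at least $\gamma$. A \textbf{matching problem} assigns an agreement function $\cA_{k\ell}$ to every pair $(k,\ell)$.}
\end{definition}

We call $(a,b)$ \emph{agreeable} for $(k,\ell)$ if $\cA_{k\ell}(a,b)=1$. Throughout, $\gamma$ is a common bound for all pairs. No continuity or convexity is assumed.

\begin{definition}
\textit{An \textbf{outcome} is a set $\mu\subseteq\cK\times\cL$ in which each agent $j$ appears at most $q_j$ times, together with payoffs $a_{k\ell}\ge0$ for $k$ and $b_{k\ell}\ge0$ for $\ell$ in each $(k,\ell)\in\mu$. The \textbf{aspiration level} of an agent, written $a_k$ or $b_\ell$, is its smallest payoff if its quota is filled, and is zero otherwise.}
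\end{definition}

\begin{definition}\label{def:stable}
\textit{An outcome is $\epsilon$-\textbf{pairwise stable} if:
\begin{enumerate}
\item $\cA_{k\ell}(a_{k\ell},b_{k\ell})=1$ for every $(k,\ell)\in\mu$.
\item $\cA_{k\ell}(a_k+\epsilon,b_\ell+\epsilon)=0$ for every $(k,\ell)\notin\mu$, and also for every $(k,\ell)\in\mu$ with $q_k=1$.
\end{enumerate}}
\end{definition}

In a one-to-one market, condition 2 applies to all pairs and single agents have aspiration level zero. Definition~\ref{def:stable} is then exactly the notion of \cite{blma}. With larger quotas, it excludes blocking by pairs that are not already matched, as in \cite{hamed}.

\subsection{The Algorithm}

Fix $\epsilon>0$, and set
\begin{equation}\label{eq:param}
\xi=\frac1{16n},\qquad \alpha=\frac{\xi}{384\,Q},\qquad r_k=q_k-\xi,\qquad r_\ell=q_\ell+\xi .
\end{equation}
The algorithm has three ingredients.

\begin{itemize}
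\item \emph{Bids.} Agent $j$ privately labels its potential partners by a bijection $\sigma_j$ onto $\{1,\dots,d_j\}$. For an integer $z$, let
\[
\nu_j(z,i)=\big|\{h\in\mathbb{Z}: 1\le h\le z,\ h\equiv\sigma_j(i) \pmod{d_j}\}\big|.
\]
The agent holds a real \emph{threshold} $x_j$. On meeting $i$, it rounds $x_j$ at random to an integer $z$ and bids the utility level $\epsilon\,\nu_j(z,i)$. As the threshold rises, the bids rise by $\epsilon$ for one partner at a time, in cyclic order. A meeting is \emph{successful} if the two bids are agreeable.

\item \emph{Search.} Agent $j$ aims at $r_j-[-x_j]^+$ successes per $d_j$ meetings. Thus an agent with a negative threshold bids zero and reduces its target. The threshold is the median of a private density $f_j$. After each meeting, mass is moved across the median in proportion to the difference between the result and the target.

\item \emph{Matching.} Two agents match if most of their meetings have been successful. Each takes as its payoff the lower median of its own bids in those successful meetings. The \emph{lower median} of a list is the largest entry $c$ such that more than half of the entries are at least $c$.
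\end{itemize}

Algorithm~\ref{alg:main} gives the details. One pass through the loop is a \emph{stage}, and all random draws are independent.

\begin{algorithm}
\caption{BBMA}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$ and the parameters in (\ref{eq:param}).
\STATE Set $\mu=\emptyset$ and, for each $j$, $f_j(u)=(u+q_j+2)^{-2}$ on $[-q_j-1,\infty)$.
\LOOP
\STATE Draw the active pair $(k,\ell)$ uniformly from $\cK\times\cL$.
\FOR{$j\in\{k,\ell\}$}
\STATE $x_j\leftarrow$ the median of $f_j$
\STATE $z_j\leftarrow\lfloor x_j+W_j\rfloor$, with $W_j$ uniform on $[0,1)$
\ENDFOR
\STATE $Y\leftarrow\cA_{k\ell}\big(\epsilon\,\nu_k(z_k,\ell),\ \epsilon\,\nu_\ell(z_\ell,k)\big)$
\FOR{$j\in\{k,\ell\}$}
\STATE $g_j\leftarrow Y-(r_j-[-x_j]^+)/d_j$
\STATE $f_j(u)\leftarrow f_j(u)\big(1+\alpha g_j\sgn(u-x_j)\big)$ for all $u$
\ENDFOR
\IF{more than half of the meetings of $(k,\ell)$ so far had $Y=1$}
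\STATE Put $(k,\ell)$ in $\mu$.
\STATE Set $a_{k\ell}$ and $b_{k\ell}$ to the lower medians of the bids of $k$ and of $\ell$ in those meetings.
\STATE If $k$ or $\ell$ exceeds its quota, it drops any one of its other partners.
\ELSE
\STATE Remove $(k,\ell)$ from $\mu$ if it is present.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Put $w_j=q_j/d_j\le1$. Since $x_j\ge-q_j-1$, we have
\begin{equation}\label{eq:g}
|Y-g_j|\le2w_j,\qquad |g_j|\le3 .
\end{equation}
The factors in the density update are therefore positive. Each side of the median has mass $1/2$, so $f_j$ remains a positive probability density with a unique median. It is always the initial density times a step function, which gains at most one step per meeting.

An agent's search uses nothing about its partner except the partner's label and the bit $Y$. Although each partner computes its payoff alone, the two payoffs are agreeable at every stage. Indeed, two strict majorities intersect, so in some successful meeting both bids were at least the respective lower medians. Any initial aspiration levels that the agents may have are ignored.

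Our main result is the following.

\begin{theorem}\label{thm:main}
\textit{Consider any matching problem with bound $\gamma$, any quotas and labels, and any $\epsilon>0$. Let $N=\lceil\gamma/\epsilon\rceil$. There is a nonrandom $\epsilon$-pairwise stable outcome such that, with probability one, the outcome of the BBMA equals it from some stage on. The first such stage $\tau$ satisfies
\[
\Pr\Big[\tau>c\,KL\,n^3Q\,\ln\frac{nN}{\beta}\Big]\le\beta\qquad\text{for all }\beta\in(0,1),
\]
where $c$ is an absolute constant. In particular, $\E[\tau]=O(KL\,n^3Q\log(nN))$, which is $O(n^6\log(nN))$ in a one-to-one market.}
\end{theorem}

\subsection{Proof}

We first find a vector of thresholds at which every agent meets its target (Claim~\ref{claim:tree}) and read a stable outcome from it (Claim~\ref{claim:stable}). Next we show that, away from this vector, the expected feedback points toward it on aggregate (Claim~\ref{claim:drift}). Bisection limits how long this can go on (Claim~\ref{claim:regret}). Hence the thresholds are close to the vector most of the time, and the majority rule does the rest.

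Form a graph on the agents and one extra vertex $0$. Its edges are all pairs $\{k,\ell\}$ and all $\{j,0\}$. For a vector of thresholds $x$, let $y_{k\ell}(x)$ be the probability that the bids in a meeting of $k$ and $\ell$ are agreeable. Let $y_{j0}(x)=[-x_j]^+$. Each $y_e$ is continuous, depends only on the thresholds of the agents in $e$, and is nonincreasing in them. The \emph{excess rate} of agent $j$ is
\[
v_j(x)=\sum_{e\ni j}y_e(x)-r_j .
\]
If $x_j\ge d_jN$, then all bids of $j$ are at least $\gamma$, and all its meetings fail.

The intervals $[h-1,h]$ with $h\in\mathbb{Z}$ are called \emph{cells}. For agent $j$, such a cell \emph{belongs} to the edge $\{j,0\}$ if $h\le0$. If $h\ge1$, it belongs to the edge $\{j,i\}$ with $\sigma_j(i)\equiv h\pmod{d_j}$. For $x_j\in[h-1,h]$, the rounded threshold is $h-1$ with probability $h-x_j$, and is $h$ otherwise. This gives two facts.
\begin{itemize}
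\item[(F1)] If the cell does not belong to $\{j,i\}$, then the bid of $j$ to agent $i$ is nonrandom and constant on the cell. If it does, the bid takes one of two fixed values, the lower with probability $h-x_j$.
\item[(F2)] All bids of $j$ from this cell lie in $\{\lambda,\lambda+\epsilon\}$, where $\lambda=\epsilon\lfloor[h-1]^+/d_j\rfloor$.
\end{itemize}

\begin{claim}\label{claim:tree}
\textit{There is a vector $\theta\in\prod_j[-q_j-1,d_jN]$ with $v(\theta)=0$ that has the following properties.
\begin{enumerate}
\item The edges $e$ with $y_e(\theta)\notin\mathbb{Z}$ form a spanning tree. Root it at $0$. Let $\pi(j)$ be the parent of $j$, let $e_j=\{j,\pi(j)\}$, and let $S_j$ consist of $j$ and its descendants.
\item Both $\theta_j$ and $y_{e_j}(\theta)$ are at distance $\rho_j:=\xi|S_j|\le1/16$ from the nearest integer. The cell $C_j$ containing $\theta_j$ belongs to $e_j$.
\item On $\prod_jC_j$ we have $y_{e_j}(x)=y_{e_j}(\theta)+\theta_j-x_j$, and $y_e$ is constant for every edge $e$ outside the tree.
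\end{enumerate}}
\end{claim}

\begin{pf}
Map each $x$ in the box $\prod_j[-q_j-1,d_jN]$ to the point of the box nearest to $x+v(x)$. By Brouwer's theorem, this map has a fixed point $\theta$. We have $v_j>0$ on the face $x_j=-q_j-1$, and $v_j=-r_j<0$ on the face $x_j=d_jN$. Hence $\theta$ is interior and $v(\theta)=0$.

Call $e$ \emph{fractional} if $y_e(\theta)\notin\mathbb{Z}$. Let $S$ be a nonempty set of agents. Add the equations $v_k(\theta)=0$ for $k\in S\cap\cK$, and subtract those for $\ell\in S\cap\cL$. Edges inside $S$ cancel, and (\ref{eq:param}) gives
\begin{equation}\label{eq:cut}
\sum_{e\text{ leaving }S}\pm\,y_e(\theta)\equiv-\xi|S|\pmod 1 .
\end{equation}
Since $0<\xi|S|\le1/16$, some fractional edge leaves $S$. The fractional edges therefore connect all $n+1$ vertices, so there are at least $n$ of them.

Say that $j$ \emph{owns} $e$ if $\theta_j\notin\mathbb{Z}$ and the cell containing $\theta_j$ belongs to $e$. An agent owns at most one edge. Every fractional edge has an owner. This is clear for $\{j,0\}$. If $\{k,\ell\}$ has no owner, then both bids are nonrandom, so $y_{k\ell}(\theta)\in\{0,1\}$. It follows that there are exactly $n$ fractional edges, that they form a spanning tree, and that ownership is a bijection between agents and tree edges.

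By induction from the leaves, $j$ owns $e_j$, because every other tree edge at $j$ is owned by a child of $j$. The only fractional edge leaving $S_j$ is $e_j$. So (\ref{eq:cut}) shows that $y_{e_j}(\theta)$ is at distance $\rho_j$ from the nearest integer.

Now let $x\in\prod_jC_j$, and write $C_j=[h-1,h]$. If $\pi(j)=0$, then $y_{e_j}(x)=-x_j$. Otherwise, the bid of $\pi(j)$ to $j$ is constant by (F1). Since $e_j$ is fractional, the lower bid of $j$ succeeds against it and the higher bid fails. Thus $y_{e_j}(x)=h-x_j$. In both cases $y_{e_j}(x)+x_j$ is a constant integer, which proves the remaining assertions about $e_j$ and $\theta_j$. Finally, no cell $C_j$ belongs to an edge outside the tree, so $y_e$ is constant for such edges.
\end{pf}

Fix this $\theta$. Let $\bar y_e$ be the integer nearest to $y_e(\theta)$, and define
\[
\mu^*=\{(k,\ell):\bar y_{k\ell}=1\}.
\]
For $(k,\ell)\in\mu^*$, exactly one agreeable pair of bids can be drawn from thresholds in $C_k\times C_\ell$. If the edge is outside the tree, both bids are constant. If it is in the tree, the parent's bid is constant and only the child's lower bid succeeds. Denote this pair of bids by $(a^*_{k\ell},b^*_{k\ell})$.

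Let $\lambda_j$ be the number given by (F2) for the cell $C_j$. Monotonicity of the agreement functions gives
\begin{align}
y_{k\ell}(\theta)>0&\ \Longrightarrow\ \cA_{k\ell}(\lambda_k,\lambda_\ell)=1,\label{eq:pos}\\
y_{k\ell}(\theta)<1&\ \Longrightarrow\ \cA_{k\ell}(\lambda_k+\epsilon,\lambda_\ell+\epsilon)=0.\label{eq:less}
\end{align}
Also, $y_{j0}(\theta)>0$ means that $\theta_j<0$, so
\begin{equation}\label{eq:zero}
y_{j0}(\theta)>0\ \Longrightarrow\ \lambda_j=0 .
\end{equation}

\begin{claim}\label{claim:stable}
\textit{The set $\mu^*$ with payoffs $(a^*_{k\ell},b^*_{k\ell})$ is an $\epsilon$-pairwise stable outcome. In it, each agent $j$ has aspiration level at least $\lambda_j$.}
\end{claim}

\begin{pf}
The definition of $\rho_j$ gives
\begin{equation}\label{eq:rho}
\rho_j-\sum_{i:\,\pi(i)=j}\rho_i=\xi .
\end{equation}
Hence $\sum_{e\ni j}|y_e(\theta)-\bar y_e|=2\rho_j-\xi$. Since $v_j(\theta)=0$ and $|r_j-q_j|=\xi$, the integers $\sum_{e\ni j}\bar y_e$ and $q_j$ differ by at most $2\rho_j<1$. They are therefore equal, and $j$ has at most $q_j$ partners. If it has fewer, then $\bar y_{j0}\ge1$, and $\lambda_j=0$ by (\ref{eq:zero}). All payoffs of $j$ are at least $\lambda_j$ by (F2). In either case its aspiration level is at least $\lambda_j$.

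Condition 1 of Definition~\ref{def:stable} holds by construction. Suppose that the aspiration levels of $k$ and $\ell$ are agreeable after each is raised by $\epsilon$. Then $\cA_{k\ell}(\lambda_k+\epsilon,\lambda_\ell+\epsilon)=1$, so $y_{k\ell}(\theta)=1$ by (\ref{eq:less}). Thus $(k,\ell)\in\mu^*$. Moreover $q_k-\xi=r_k\ge1$, so $q_k>1$. This proves condition 2.
\end{pf}

Let $I_j=[\theta_j-\rho_j,\theta_j+\rho_j]$ and $I=\prod_jI_j$. Claim~\ref{claim:tree} shows that $I_j\subseteq C_j$. We measure the position of a threshold by
\begin{equation}\label{eq:s}
s_j(x)=\frac1{|I_j|}\int_{I_j}\sgn(u-x_j)\,du=\max\Big\{-1,\min\Big\{1,\frac{\theta_j-x_j}{\rho_j}\Big\}\Big\},
\end{equation}
and we put $s_0=0$. The next inequality is the central step. Its constant does not involve $\epsilon$ or the agreement functions.

\begin{claim}\label{claim:drift}
\textit{For every vector of thresholds $x$,}
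\[
\sum_js_j(x)\,v_j(x)\ \ge\ \frac\xi2\sum_js_j(x)^2 .
\]
\end{claim}

\begin{pf}
Write $s_j=s_j(x)$. Since $v(\theta)=0$,
\begin{equation}\label{eq:edges}
\sum_js_jv_j(x)=\sum_{e=\{i,j\}}\big(y_e(x)-y_e(\theta)\big)(s_i+s_j),
\end{equation}
where the sum includes the edges at $0$. Let $\hat x$ be the point of $I$ nearest to $x$, so that $\hat x_j=\theta_j-\rho_js_j$.

Replacing $y_e(x)$ by $y_e(\hat x)$ does not increase any term of (\ref{eq:edges}). To see this, suppose that $s_i+s_j>0$. Then neither summand equals $-1$, so $x\le\hat x$ in the coordinates of the agents in $e$. Hence $y_e(x)\ge y_e(\hat x)$. If $s_i+s_j<0$, the same reasoning gives $y_e(x)\le y_e(\hat x)$.

Part 3 of Claim~\ref{claim:tree} applies to $\hat x$. Using it, then the inequality $s(s+s')\ge(s^2-s'^2)/2$, and then (\ref{eq:rho}), we obtain
\[
\sum_js_jv_j(x)\ \ge\ \sum_j\rho_js_j\big(s_j+s_{\pi(j)}\big)\ \ge\ \frac12\sum_j\rho_j\big(s_j^2-s_{\pi(j)}^2\big)=\frac\xi2\sum_js_j^2 .
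\]
\end{pf}

Let $x(t)$ be the vector of medians at the start of stage $t$, and write $s_j(t)=s_j(x(t))$. If $j$ is active at stage $t$, let $g_j(t)$ be the value of $g_j$ that it computes. Put $\Lambda=3\ln(5nN)$. The precision enters the time bound only through $\Lambda$.

\begin{claim}\label{claim:regret}
\textit{For every agent $j$, every $T$, and every run of the algorithm,
\[
\sum_t\big(g_j(t)s_j(t)-24\alpha w_j\big)\le\frac{2\Lambda}{\alpha},
\]
where the sum is over the stages $t\le T$ at which $j$ is active.}
\end{claim}

\begin{pf}
All sums below are over these stages, and we abbreviate $g=g_j(t)$. Let $J\subseteq[-q_j-1,d_jN+1]$ be an interval of length at least $2\xi=1/(8n)$. Let $s_J$ be the average of $\sgn(u-x_j(t))$ over $u\in J$.

Consider the average of $\ln f_j$ over $J$. Initially it is at least $-2\ln(3nN)$, because $u+q_j+2\le d_j(N+1)+3\le3nN$ on $J$. By Jensen's inequality it never exceeds $\ln(1/|J|)\le\ln(8n)$. Its total increase is therefore at most $\Lambda$. On the other hand, $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, so each update increases it by at least $\alpha gs_J-\alpha^2g^2$. Hence
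\begin{equation}\label{eq:mw}
\sum gs_J\le\frac\Lambda\alpha+\alpha\sum g^2 .
\end{equation}

First take $J=[d_jN,d_jN+1]$. If $x_j(t)\le d_jN$, then $s_J=1$. Otherwise the meeting fails, and $g<0$. In both cases $g\le gs_J$, so $\sum g\le\Lambda/\alpha+\alpha\sum g^2$. By (\ref{eq:g}),
\[
g^2\le3|g|\le3(Y+2w_j)\le3g+12w_j .
\]
Summing this and using $3\alpha\le1/2$, we find
\[
\sum g^2\le\frac{6\Lambda}{\alpha}+24\sum w_j .
\]
Substitute this bound in (\ref{eq:mw}) with $J=I_j$. Since $6\Lambda\le\Lambda/\alpha$, the claim follows.
\end{pf}

We now combine the claims to prove Theorem~\ref{thm:main}. Write $\E_t$ for expectation conditional on the history before stage $t$. Let $B_t=1$ if $x(t)\notin I$, and $B_t=0$ otherwise. Then $\sum_js_j(t)^2\ge B_t$. Define
\[
Z_t=\sum_{j\text{ active at }t}\big(g_j(t)s_j(t)-24\alpha w_j\big).
\]
We have $|Z_t|\le7$, and Claim~\ref{claim:regret} gives
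\begin{equation}\label{eq:Zsum}
\sum_{t\le T}Z_t\le\frac{2n\Lambda}{\alpha}\qquad\text{for all }T .
\end{equation}
Agent $j$ meets each of its $d_j$ potential partners with probability $1/m$. Counting $g_j(t)$ as zero when $j$ is inactive, we get $\E_t[g_j(t)]=v_j(x(t))/m$. Claim~\ref{claim:drift} and the identity $24\alpha Q=\xi/16$ then give
\begin{equation}\label{eq:Zdrift}
\E_t[Z_t]=\frac1m\Big(\sum_js_j(t)v_j(x(t))-24\alpha Q\Big)\ge\frac{\xi}{m}\Big(\frac{B_t}2-\frac1{16}\Big).
\end{equation}

Fix a pair $(k,\ell)$. Call a meeting of this pair at stage $t$ \emph{regular} if $B_t=0$ and $Y=\bar y_{k\ell}$. Let $X_t$ be $1$ if the pair has a regular meeting at stage $t$, $-1$ if it has any other meeting, and $0$ if it does not meet. For $x\in I$, Claim~\ref{claim:tree} gives $|y_{k\ell}(x)-\bar y_{k\ell}|\le1/8$. So a meeting with $B_t=0$ is regular with probability at least $7/8$, and
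\[
\E_t[X_t]\ge\frac1m\Big(\frac34-2B_t\Big).
\]
Set $U_t=X_t+4Z_t/\xi$. Then $|U_t|\le32/\xi$, and by (\ref{eq:Zdrift}) the terms in $B_t$ cancel:
\begin{equation}\label{eq:U}
\E_t[U_t]\ge\frac1{2m}.
\end{equation}
For the sake of Section~\ref{sec:app}, we use only the weaker bound $\E_t[U_t]\ge1/(4m)$.

Let $D=2^{15}mnQ/\xi^2=2^{23}mn^3Q$, and let $T\ge D\Lambda$ be an integer. If $\sum_{t\le T}X_t\le0$, then (\ref{eq:Zsum}) yields
\[
\sum_{t\le T}U_t\le\frac{8n\Lambda}{\alpha\xi}=\frac{3072\,nQ\Lambda}{\xi^2}\le\frac T{8m},
\]
and hence $\sum_{t\le T}(U_t-\E_t[U_t])\le-T/(8m)$. We apply the Azuma--Hoeffding inequality: if each of $T$ martingale differences lies, given the past, in an interval of length $H$, then their sum is at most $-u$ with probability at most $\exp(-2u^2/(TH^2))$. With $H=64/\xi$ and $m\le n^2/4\le nQ/4$, this gives
\[
\Pr\Big[\sum_{t\le T}X_t\le0\Big]\le\exp\Big(-\frac{T\xi^2}{2^{17}m^2}\Big)\le e^{-T/D}.
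\]
Sum this over all pairs and all times $T'\ge T$. Outside an event of probability at most $2mDe^{-T/D}$, every pair has a strict majority of regular meetings at every time $T'\ge T$.

Suppose that this holds. From stage $T$ on, a pair outside $\mu^*$ has a majority of failures. A pair in $\mu^*$ has a majority of meetings that succeeded with the bids $(a^*_{k\ell},b^*_{k\ell})$. These are also a majority of its successful meetings, so its lower medians are $a^*_{k\ell}$ and $b^*_{k\ell}$.

The record of a pair changes only when the pair meets. Thus every pair in $\mu$ always has a majority of successes and is paid its current lower medians. It follows that from stage $T$ on we have $\mu\subseteq\mu^*$, with the payoffs of Claim~\ref{claim:stable}. Since $\mu^*$ respects the quotas, no partner is dropped afterwards. Each pair of $\mu^*$ is therefore in $\mu$ permanently from its next meeting on. The probability that some pair does not meet during stages $T+1,\dots,2T$ is at most $me^{-T/m}\le me^{-T/D}$. Altogether,
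\[
\Pr[\tau>2T]\le3mD\,e^{-T/D}\qquad\text{for all integers }T\ge D\Lambda .
\]
Since $Q\le n^2$, both $\Lambda$ and $\ln(3mD)$ are $O(\ln(nN))$. Taking $T=\lceil D(\Lambda+\ln(3mD/\beta))\rceil$ gives the tail bound of Theorem~\ref{thm:main}. Almost sure finiteness of $\tau$ and the bound on $\E[\tau]$ follow from it. \hfill$\blacksquare$

\section{Application: Cognitive Radio Markets}
\label{sec:app}

In the application of \cite{blma}, $\cK$ is the set of primary users (PUs) and $\cL$ is the set of secondary users (SUs). A PU gives up spectrum time in return for relaying power. Two utility levels are agreeable if some allocation of time and power delivers both. Theorem~\ref{thm:main} applies to any such market with bounded utilities, whatever their shape, provided that a pair can evaluate its agreement function. We now weaken this proviso, and then ask which stable outcome is selected.

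\subsection{Randomized Negotiation}

Users who exchange random offers may miss an agreement that exists. Say that a negotiation procedure has \emph{reliability} $\eta\in(0,1]$ if an attempt never succeeds at bids that are not agreeable, and succeeds at agreeable bids with conditional probability at least $\eta$ given the past. The actual probability may depend on the pair, the bids and the history.

\begin{proposition}\label{prop:noisy}
\textit{Suppose that negotiation has a known reliability $\eta$. At each stage, let the active pair hold its bids fixed, make up to $\lceil\eta^{-1}\ln(576\,nKL)\rceil$ attempts, and set $Y=1$ exactly when one of them succeeds. Then Theorem~\ref{thm:main} remains true, with the same limiting outcome.}
\end{proposition}

\begin{pf}
Claims~\ref{claim:tree}--\ref{claim:drift} concern the agreement functions and are unaffected. Claim~\ref{claim:regret} and the identification of the lower medians use only that $Y=1$ implies agreeable bids. It remains to bound $\E_t[U_t]$.

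Given the past and the bids, $Y$ differs from the value of the agreement function with probability at most $1/(576\,nm)=\xi/(36m)$. Such an error changes each of $X_t$ and $Z_t$ by at most $2$. It therefore changes $U_t$ by at most $2+8/\xi\le9/\xi$. Hence the bound (\ref{eq:U}) loses at most $1/(4m)$. This leaves $\E_t[U_t]\ge1/(4m)$, which is all that the proof used.
\end{pf}

\subsection{Favoring the Primary Users}

Hamza and Shamma proposed to protect the PUs by restricting time offers, and supported the proposal by simulation. In the BBMA, the signs of the perturbation in (\ref{eq:param}) already favor $\cK$. We prove this under an additional assumption.

Say that the market has \emph{exchange rates bounded by} $\kappa\ge1$ if, whenever $\cA_{k\ell}(a,b)=1$,
\[
\cA_{k\ell}(a-t,\,b+t/\kappa)=1\ \text{ for }0\le t\le a,\qquad
\cA_{k\ell}(a+t/\kappa,\,b-t)=1\ \text{ for }0\le t\le b .
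\]
Transferable utility satisfies this with $\kappa=1$. Frontiers with flat parts do not satisfy it, so it has to be checked in a given radio model. Call an outcome \emph{exactly stable} if it is $\epsilon'$-pairwise stable for every $\epsilon'>0$.

\begin{proposition}\label{prop:pu}
\textit{Consider a one-to-one market with exchange rates bounded by $\kappa$. Let $a^*_k$ be the limiting aspiration level of $k$ under the BBMA, and let $a'_k$ be its aspiration level in any exactly stable outcome. Then}
\[
a^*_k\ge a'_k-2K\kappa^{2K}\epsilon\qquad\text{for all }k\in\cK .
\]
\end{proposition}

The proof is a quantitative form of a familiar counting argument. Compare the characterization of lowest equilibrium prices by overdemanded sets in \cite[Theorem 4]{alaei}.

\begin{pf}
Let the exactly stable outcome have matching $\mu'$ and aspiration levels $a'_k$ and $b'_\ell$. For $u\ge0$, put
\[
P(u)=\{k:a'_k-\lambda_k>u\},\qquad R(u)=\{\ell:\lambda_\ell-b'_\ell>\kappa u\},\qquad\varphi(u)=\kappa^2u+(\kappa+1)\epsilon .
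\]
Since $y_{k\ell}(\theta)\le r_k<1$, the conclusion of (\ref{eq:less}) holds for every pair.

Let $k\in P(\varphi(u))$. Then $a'_k>0$, so $k$ has a partner $\ell$ in $\mu'$. Put $t=a'_k-\lambda_k-\epsilon>\kappa^2u+\kappa\epsilon$. The point $(\lambda_k+\epsilon,\,b'_\ell+t/\kappa)$ is agreeable, so (\ref{eq:less}) gives $b'_\ell+t/\kappa<\lambda_\ell+\epsilon$. Thus $\ell\in R(u)$. Distinct agents have distinct partners, and so $|P(\varphi(u))|\le|R(u)|$.

Next let $\ell\in R(u)$. Then $\lambda_\ell>0$, so $\sum_ky_{k\ell}(\theta)=1+\xi$ by (\ref{eq:zero}). Choose $t$ with $\kappa u<t<\lambda_\ell-b'_\ell$. If $y_{k\ell}(\theta)>0$, then (\ref{eq:pos}) shows that $(\lambda_k+t/\kappa,\,\lambda_\ell-t)$ is agreeable. Its second coordinate exceeds $b'_\ell$. By exact stability its first coordinate is at most $a'_k$, so $k\in P(u)$. Each $k$ has $\sum_\ell y_{k\ell}(\theta)\le1-\xi$, and therefore $(1+\xi)|R(u)|\le(1-\xi)|P(u)|$.

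Together these bounds show that $P(\varphi(u))$ is empty or is strictly smaller than $P(u)$. Start from $u=0$ and apply $\varphi$ a total of $K$ times. We find that $P(u)$ is empty for
\[
u=\epsilon(1+\kappa+\dots+\kappa^{2K-1})\le2K\kappa^{2K}\epsilon .
\]
Finally, $a^*_k\ge\lambda_k$ by Claim~\ref{claim:stable}.
\end{pf}

To guarantee each PU its best stable payoff up to a loss $\zeta$, take $\epsilon=\zeta/(2K\kappa^{2K})$. For $\kappa>1$ this value is exponentially small in $K$. By Theorem~\ref{thm:main}, the expected number of stages is still only
\[
O\big(n^6\big(n\log\kappa+\log(n\lceil\gamma/\zeta\rceil)\big)\big).
\]

\section{Lower Bounds on the Convergence Time}
\label{sec:lower}

The bound of Theorem~\ref{thm:main} does not hold for the BLMA, even from zero initial aspirations. Let $K=2$ and $L=1$, and let $(a,b)$ be agreeable for either pair exactly when $a+b\le\gamma/2$. At an $\epsilon$-pairwise stable outcome, some agent of $\cK$ is single with aspiration level zero. The agent of $\cL$ must then have aspiration level above $\gamma/2-2\epsilon$. The BLMA allows every new match to raise aspirations by exactly $\epsilon$, and with this rule it needs more than $\gamma/(2\epsilon)-2$ stages.

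The next result shows that a logarithmic term is unavoidable, even under central control.

\begin{proposition}\label{prop:lower}
\textit{Fix $K$, $L$, $\gamma$ and $\epsilon$ with $M:=\lfloor\gamma/(3\epsilon)\rfloor\ge2$. Consider any algorithm in which pairs are activated independently and uniformly, and which learns about the market only by evaluating the active pair's agreement function at one point per stage. On some one-to-one matching problem with bound $\gamma$, the expected number of stages until its outcome is permanently $\epsilon$-pairwise stable is at least $\frac12KL\ln(M/2)$.}
\end{proposition}

\begin{pf}
Fix one pair, and choose $h$ uniformly from $\{1,\dots,M\}$. Let $(a,b)$ be agreeable for this pair exactly when $a+b\le2\epsilon h$. Let all other agreement functions vanish. In an $\epsilon$-pairwise stable outcome the fixed pair is matched, and its payoffs have a sum in $(2\epsilon(h-1),2\epsilon h]$. So no outcome is stable for two values of $h$.

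Suppose that the pair meets $S$ times in the first $T$ stages. Given the activations and the algorithm's internal randomness, the outcome after stage $T$ takes at most $2^S$ values as $h$ varies. It is therefore stable with probability at most
\[
\frac{\E[2^S]}{M}=\frac{(1+1/m)^T}{M}\le\frac{e^{T/m}}M .
\]
For $T=\lfloor m\ln(M/2)\rfloor$, this is at most $1/2$. Hence, for some $h$, at least $T+1$ stages are needed with probability at least $1/2$.
\end{pf}

\section{Conclusion}
\label{sec:conc}

Agents who meet at random and observe only whether their bids are agreeable can reach an $\epsilon$-pairwise stable outcome in expected time polynomial in the market size and logarithmic in $\gamma/\epsilon$. This holds for every matching problem in the sense of Hamza and Shamma, and also with quotas, provided that the agents know the size of the market and remember their own meetings.

Several questions remain. In one-to-one markets with $\gamma/\epsilon$ large, our upper and lower bounds differ by a factor of order $n^4$. Our constants are large, and we make no claim about practical speed in small networks. The agents' records grow with time and start from a prescribed state, so bounded memory and recovery from changes in the market are not addressed. Finally, the BBMA is a protocol that agents are assumed to follow, and a partner may be replaced without an immediate gain. We do not know whether the same rate is possible when every new match must benefit both agents.

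\end{document}
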